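\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\TV}{TV}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Forward-backward multigrid without bounded sublevel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We remove the bounded sublevel set assumption from the convergence theory of the forward-backward multigrid method of Guerra and Valkonen. For a finite-dimensional coarse space and bounded line search steps, function values converge at the rate $k^{-1+C/\log\log k}$, uniformly over all fine Hilbert spaces. This is optimal up to the power of $\log\log k$. With inertia, we obtain the rate $O(1/k^2)$ and weak convergence of the iterates, however many coarse corrections are made.
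\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
    \min_{x\in X}~J(x):=F(x)+G(x)
\end{equation}
on a Hilbert space $X$, with both functions convex and only $F$ required to be smooth. The forward-backward multigrid method (FBMG) of Guerra and Valkonen \cite{GV25} interleaves forward-backward steps with corrections computed in a coarse space $X_H$. By \cite[Theorem 3.2]{GV25}, its error is $O(\varepsilon^2/k)$, where $\varepsilon$ is the diameter of the sublevel set $\{J\le J(x^0)\}$. For ill-posed problems, this diameter is often infinite, or grows without bound as the grid is refined. Plain forward-backward splitting is unaffected, since its error is controlled by the initial distance to a solution. A coarse correction, however, can decrease $J$ while moving away from every solution.

Related works avoid this difficulty in different ways. In \cite{ADV24}, the objective is strongly convex. The methods of \cite{LRPG24,ABDK26} make only finitely many corrections. The primal-dual method of \cite{GV26} enforces quasi-Fej\'er monotonicity through penalties in the line search. Viewing the corrections as changes of metric does not help either, as the corresponding theory \cite{CV14,Salzo17} imposes summability conditions on those changes.

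We instead exploit the fact that the coarse space is small. After recording a sufficient decrease property in Section~\ref{sec:coarse}, we prove in Section~\ref{sec:fbmg} that FBMG with bounded line search steps satisfies
\begin{equation}\label{eq:intro}
    J(x^{k+1})-J(x^*)\le \frac{8R^2}{\tau}\,k^{-1+C/\log\log k}.
\end{equation}
Here $x^*$ is any minimiser, $\tau$ is the step length, and $R$ measures the initial distance and error. The constant $C$ depends only on $\dim X_H$ and the parameters of the method. We assume nothing about the sublevel sets, the dimension of $X$, or the frequency of the corrections. The rate $k^{-1+o(1)}$ persists if the prolongation operator is merely compact. The proof compares the trajectory of the method with shrunken copies of its own future.

In Section~\ref{sec:lower} we show that the worst-case error is at least $(R^2/\tau)k^{-1+c/(\log\log k)^3}$, already for $\dim X_H=4$. Thus \eqref{eq:intro} cannot be improved to $O(R^2/(\tau k))$. In Section~\ref{sec:inertia} we show that inertia removes this obstruction. The $O(1/k^2)$ estimate there is a routine adaptation of \cite{BT09}; compare also \cite{ADV24,LRPG24}. What we add is convergence of the iterates with unlimited corrections and without strong convexity. We return to total variation in Section~\ref{sec:tv}.

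\paragraph{Notation}
We write $\partial G$ for the subdifferential and $\prox_G$ for the proximal map of $G$, and $\delta_A$ for the $\{0,\infty\}$-valued indicator of a set $A$; see \cite{CV20}. The restriction $I_h^H:X\to X_H$ and the prolongation $I_H^h:X_H\to X$ are nonzero bounded linear operators between Hilbert spaces, with $(I_h^H)^*=\mu I_H^h$ for some $\mu>0$. Complex Hilbert spaces are treated as real ones, by taking the real part of the inner product.

\section{The coarse problem}\label{sec:coarse}

We first recall how \cite{GV25} forms a coarse correction. We then extract the only property of the correction that our upper bounds require.

\subsection{Coherence and line search}

Let $x^k$ be a fine iterate with $\partial G(x^k)\ne\emptyset$, and let $\zeta^{k,0}\in X_H$. The coarse objective is $F_H^k+G_H^k$, where
\[
    F_H^k(\zeta):=F_H(\zeta)+\iprod{I_h^H\nabla F(x^k)-\nabla F_H(\zeta^{k,0})}{\zeta-\zeta^{k,0}}.
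\]
For a fixed $m\ge1$, we compute
\begin{equation}\label{eq:coarse}
    \zeta^{k,j+1}:=\prox_{\tau_HG_H^k}\bigl(\zeta^{k,j}-\tau_H\nabla F_H^k(\zeta^{k,j})\bigr)\quad(j=0,\ldots,m-1),
\end{equation}
and set $d^k:=I_H^h(\zeta^{k,m}-\zeta^{k,0})$. The corrected iterate is $z^k:=x^k+\theta_kd^k$.

\begin{assumption}[Coarse structure and coherence]\label{ass:coarse}
The function $F_H$ is convex and $\nabla F_H$ is $L_H$-Lipschitz. Each $G_H^k$ is proper, convex and lower semicontinuous, with $I_h^H\partial G(x^k)\subset\partial G_H^k(\zeta^{k,0})$. Moreover, $\tau_H>0$ and $\epsilon:=2-\tau_HL_H>0$.
\end{assumption}

\begin{assumption}[Line search]\label{ass:ls}
For fixed $\kappa\in(0,1)$ and $\bar\theta>0$, we have $\theta_k\in[0,\bar\theta]$ and
\begin{equation}\label{eq:armijo}
    J(x^k+\theta_kd^k)\le J(x^k)+\kappa\theta_k\sup_{g\in\partial J(x^k)}\iprod{g}{d^k}.
\end{equation}
\end{assumption}

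The choice $\theta_k=0$ is always admissible. The bound $\bar\theta$ is not imposed in \cite{GV25}, but it holds whenever one backtracks from a fixed trial step. The supremum in \eqref{eq:armijo} is identified in \cite[Corollary 2.5]{GV25} with the directional derivative $J'(x^k;d^k)$. The two can differ on the boundary of the domain of $G$, so we work with the supremum throughout.

\subsection{Sufficient decrease}

Write
\[
    \xi^k:=\theta_k(\zeta^{k,m}-\zeta^{k,0})
    \quad\text{and}\quad
    r_k:=\norm{I_H^h}\norm{\xi^k},
\]
so that $z^k-x^k=I_H^h\xi^k$ and $\norm{z^k-x^k}\le r_k$. If no correction is made, we put $\xi^k=0$. We fix any
\begin{equation}\label{eq:sigma}
    \sigma\ge\frac{2\mu m\tau_H\bar\theta\norm{I_H^h}^2}{\kappa\epsilon}.
\end{equation}
The next lemma is a variant of \cite[Corollary 2.5]{GV25}.

\begin{lemma}\label{lem:decrease}
Under Assumptions \ref{ass:coarse} and \ref{ass:ls}, we have $r_k^2\le\sigma[J(x^k)-J(z^k)]$.
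\end{lemma}

\begin{proof}
Let $\Phi:=F_H^k+G_H^k$ and $g\in\partial J(x^k)$. Coherence gives $I_h^Hg\in\partial\Phi(\zeta^{k,0})$. By the descent lemma, each step of \eqref{eq:coarse} decreases $\Phi$ by at least $\frac{\epsilon}{2\tau_H}\norm{\zeta^{k,j+1}-\zeta^{k,j}}^2$. Hence
\[
    \mu\iprod{g}{d^k}
    =\iprod{I_h^Hg}{\zeta^{k,m}-\zeta^{k,0}}
    \le\Phi(\zeta^{k,m})-\Phi(\zeta^{k,0})
    \le-\frac{\epsilon}{2m\tau_H}\norm{\zeta^{k,m}-\zeta^{k,0}}^2.
\]
We insert this into \eqref{eq:armijo} and use $\theta_k\ge\theta_k^2/\bar\theta$.
\end{proof}

\section{Forward-backward multigrid}\label{sec:fbmg}

The error after $k$ iterations will turn out to be at most the squared length of the trajectory divided by $\tau k$. Our task is therefore to show that this length grows more slowly than any power of $k$.

\subsection{Algorithm}

Algorithm~\ref{alg:fbmg} is \cite[Algorithm 3.1]{GV25}, written so that it starts with a fine step. An initial correction would only change the starting point. The trigger condition is arbitrary.

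\begin{algorithm}[t]
\caption{Forward-backward multigrid (FBMG) \cite{GV25}}\label{alg:fbmg}
\begin{algorithmic}[1]
\State Choose $x^0$ with $J(x^0)<\infty$, and set $z^0:=x^0$.
\For{$k=0,1,2,\ldots$}
    \State $x^{k+1}:=\prox_{\tau G}(z^k-\tau\nabla F(z^k))$ \label{line:fine}\Comment{Fine step}
    \If{the trigger condition holds}
        \State $z^{k+1}:=x^{k+1}+\theta_{k+1}d^{k+1}$, as in Section~\ref{sec:coarse} \Comment{Coarse correction}
    \Else
        \State $z^{k+1}:=x^{k+1}$
    \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:fine}
The function $F:X\to\R$ is convex with an $L$-Lipschitz gradient, and $G$ is proper, convex and lower semicontinuous. Problem \eqref{eq:problem} has a solution $x^*$, and $0<\tau\le1/L$.
\end{assumption}

For any $z,y\in X$, the point $x^+:=\prox_{\tau G}(z-\tau\nabla F(z))$ then satisfies the standard inequality
\begin{equation}\label{eq:fb}
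    \tau[J(x^+)-J(y)]
    \le\tfrac12\norm{z-y}^2-\tfrac12\norm{x^+-y}^2
    =\iprod{z-x^+}{\tfrac12(z+x^+)-y};
\end{equation}
see, e.g., the proof of \cite[Theorem 11.4]{CV20}. We state our estimates in terms of
\begin{equation}\label{eq:AR}
    A:=2+\sigma/\tau
    \quad\text{and}\quad
    R^2:=\norm{x^0-x^*}^2+A\tau[J(x^0)-J(x^*)].
\end{equation}

\subsection{Rescaled trajectories}\label{sec:rescaled}

Call $w:[0,1]\to X$ a \emph{unit curve} if it is $1$-Lipschitz and $w(0)=0$. We first bound the size of an ordered family of unit curves in which each curve moves, on average, towards all the later ones. The use of Hilbert's inequality below is borrowed from the theory of triangular truncation \cite{KP70} and of margins for threshold functions \cite{FSSS03}.

\begin{lemma}\label{lem:hilbert}
Let $w_1,\ldots,w_M$ be unit curves, and set $b_{ij}:=\int_0^1\iprod{w_i'}{w_j-w_i}\,dt$. If $b_{ij}\ge\beta>0$ whenever $i<j$, then $M\le e^{2\pi/\beta}$.
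\end{lemma}

\begin{proof}
We have $b_{ij}+b_{ji}=-\frac12\norm{w_i(1)-w_j(1)}^2\le0$. Thus $b_{ij}\le-\beta$ for $i>j$, and
\[
    \sum_{i\ne j}\frac{b_{ij}}{j-i}\ge\beta\sum_{i\ne j}\frac1{|j-i|}\ge\beta M\log M.
\]
On the other hand, $b_{ij}=\iprod{p_i}{q_j}$ in $L^2(0,1;X)\times\R$ for
\[
    p_i:=\Bigl(w_i',-\int_0^1\iprod{w_i'}{w_i}\,dt\Bigr)
    \quad\text{and}\quad
    q_j:=(w_j,1).
\]
These vectors have squared norm at most $2$. Hilbert's inequality \cite{HLP52} states that the matrix with entries $1/(j-i)$ off the diagonal and $0$ on it has operator norm at most $\pi$. Applying it coordinatewise in an orthonormal basis gives $\sum_{i\ne j}b_{ij}/(j-i)\le2\pi M$.
\end{proof}

We also need a classical entropy bound \cite{KT59}.

\begin{lemma}\label{lem:entropy}
For every integer $q\ge1$, the unit curves in a $D$-dimensional subspace can be split into at most $7^{Dq}$ classes of diameter at most $3/q$ in the supremum norm.
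\end{lemma}

\begin{proof}
Fix a maximal $1/q$-separated subset of the subspace that contains $0$. For $l=0,\ldots,q$, record a point of this set nearest to $w(l/q)$. The first record is $0$, and consecutive records are at most $3/q$ apart. By comparison of volumes, there are at most $7^D$ choices for each further record. Curves with equal records differ by at most $2/q$ at the nodes, hence by at most $3/q$ everywhere.
\end{proof}

For the rest of this subsection, let Assumptions \ref{ass:coarse}, \ref{ass:ls} and \ref{ass:fine} hold. By translation, we take $x^*=0$ and $J(0)=0$. Set
\[
    e_k:=\tau J(z^k),\qquad
    \ell_k:=\norm{z^k-x^{k+1}}+r_{k+1},\qquad
    S_k:=R+\sum_{j<k}\ell_j.
\]
By \eqref{eq:fb} with $y=z=z^k$ and by Lemma~\ref{lem:decrease}, we have $J(z^{k+1})\le J(x^{k+1})\le J(z^k)$. With the Cauchy--Schwarz inequality, they also give
\begin{equation}\label{eq:length}
    \ell_k^2\le A\Bigl(\tfrac12\norm{z^k-x^{k+1}}^2+\tfrac\tau\sigma r_{k+1}^2\Bigr)\le A(e_k-e_{k+1})\le R^2.
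\end{equation}

Fix $K\ge1$ with $e_K>0$. Then $R>0$, and $x^{k+1}\ne z^k$ for $k<K$, since fixed points of the fine step are minimisers. Let $\gamma:[0,S_K]\to X$ be the piecewise affine curve with the nodes
\[
    \gamma(0)=0,\qquad\gamma(S_k)=z^k,\qquad\gamma(S_k+\norm{z^k-x^{k+1}})=x^{k+1}.
\]
We call the parameter interval from $z^k$ to $x^{k+1}$ the $k$th \emph{fine interval}, and the one from $x^{k+1}$ to $z^{k+1}$ the $k$th \emph{coarse interval}. The curve is $1$-Lipschitz. By convexity and monotonicity,
\begin{equation}\label{eq:level}
    \tau J(\gamma(s))\le e_k\quad\text{for all } s\ge S_k.
\end{equation}

Let $W:=\lfloor\log_2(S_K/R)\rfloor$. For each \emph{scale} $i=1,\ldots,W$, define
\[
    R_i:=2^iR,\qquad
    k_i:=\max\{k\le K\mid S_k\le R_i\},\qquad
    E_i:=R_i^{-2}\sum_{k=1}^{k_i}e_k.
\]
By \eqref{eq:length}, $k_i\ge1$ and $R_i-R\le S_{k_i}\le R_i$. The key step is to show that $E_i$ can be large on only a bounded number of scales.

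\begin{lemma}\label{lem:count}
Let $\delta\in(0,1]$. Let $P$ be an orthogonal projection of rank $D$ in $X$ such that $Q:=\mathrm{Id}-P$ satisfies $\norm{QI_H^h}\le\frac\delta{16}\norm{I_H^h}$. Then at most $e^{50(D+1)/\delta}$ scales satisfy $E_i\ge\delta$.
\end{lemma}

\begin{proof}
Each $\gamma_i(t):=\gamma(R_it)/R_i$ is a unit curve. Discard the scales with $2^i<32/\delta$. Split the remaining scales with $E_i\ge\delta$ into classes by applying Lemma~\ref{lem:entropy} to $P\gamma_i$ with $q=\lceil24/\delta\rceil\le25/\delta$.

Let $i<j$ belong to the same class. For $s\in[0,R_i]$, set $y(s):=2^{i-j}\gamma(2^{j-i}s)=R_i\gamma_j(s/R_i)$. Then
\begin{equation}\label{eq:close}
    \norm{y(s)-\gamma(s)}\le2R_i
    \quad\text{and}\quad
    \norm{P(y(s)-\gamma(s))}\le\delta R_i/8.
\end{equation}
We estimate $\int_0^{R_i}\iprod{Q\gamma'}{y-\gamma}\,ds$ in three parts.

\begin{enumerate}[label=(\alph*)]
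\item Let $I$ be the $k$th fine interval, with $k<k_i$. For $s\in I$, we have $2^{j-i}s\ge2S_k\ge S_{k+1}$. Hence \eqref{eq:level}, convexity and $J(0)=0$ give $\tau J(y(s))\le e_{k+1}/2$. The mean $\bar y$ of $y$ over $I$ satisfies the same bound. By \eqref{eq:fb},
\[
    \int_I\iprod{\gamma'}{y-\gamma}\,ds
    =\iprod{z^k-x^{k+1}}{\tfrac12(z^k+x^{k+1})-\bar y}
    \ge\tau[J(x^{k+1})-J(\bar y)]\ge\frac{e_{k+1}}2.
\]
By \eqref{eq:close}, replacing $\gamma'$ with $Q\gamma'$ changes the integrand by at most $\delta R_i/8$.

\item On a coarse interval of positive length, $\gamma'=I_H^h\xi^{k+1}/r_{k+1}$. Thus $\norm{Q\gamma'}\le\delta/16$, and the integrand is at least $-\delta R_i/8$.

\item The remaining intervals $[0,S_0]$ and $[S_{k_i},R_i]$ have total length at most $2R$. On them the integrand is at least $-2R_i$.
\end{enumerate}

Adding these estimates and dividing by $R_i^2$, we find that the unit curves $w_i:=Q\gamma_i$ satisfy
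\[
    \int_0^1\iprod{w_i'}{w_j-w_i}\,dt\ge\frac{E_i}2-\frac\delta8-\frac4{2^i}\ge\frac\delta4.
\]
By Lemma~\ref{lem:hilbert}, each class has at most $e^{8\pi/\delta}$ members. The number of scales with $E_i\ge\delta$ is therefore at most $\log_2(32/\delta)+7^{25D/\delta}e^{8\pi/\delta}\le e^{50(D+1)/\delta}$.
\end{proof}

On the other scales, the error has to drop by a large factor.

\begin{lemma}\label{lem:drop}
If $2\le i\le W$ and $E_i<\delta$, then $\log(e_{k_{i-1}}/e_{k_i})\ge1/(16A\delta)$.
\end{lemma}

\begin{proof}
We have $S_{k_i}-S_{k_{i-1}}\ge R_i-R-R_{i-1}\ge R_i/4$. With sums over $k_{i-1}\le k<k_i$, the Cauchy--Schwarz inequality and \eqref{eq:length} give
\[
    \frac{R_i^2}{16}\le\Bigl(\sum\ell_k\Bigr)^2
    \le A\Bigl(\sum e_k\Bigr)\sum\frac{e_k-e_{k+1}}{e_k}
    \le AR_i^2E_i\log\frac{e_{k_{i-1}}}{e_{k_i}}.\qedhere
\]
\end{proof}

\subsection{Convergence}

We can now prove our main result. Since $J(x^{k+1})\le J(z^k)$, it implies \eqref{eq:intro}.

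\begin{theorem}[Convergence without bounded sublevel sets]\label{thm:main}
Let Assumptions \ref{ass:coarse}, \ref{ass:ls} and \ref{ass:fine} hold, and let $A$ and $R$ be given by \eqref{eq:AR}. Then the iterates of Algorithm~\ref{alg:fbmg} satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item If $I_H^h$ is compact, then for every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, $A$ and the singular values of $I_H^h$, such that
\[
    J(z^k)-J(x^*)\le C_\eta\frac{R^2}\tau\,k^{-1+\eta}\quad(k\ge1).
\]
\item If $N:=\dim X_H<\infty$, then
\[
    J(z^k)-J(x^*)\le\frac{8R^2}\tau\,k^{-1+5000AN/\log\log k}\quad(k\ge3).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:rescaled}. For $\delta$ and $D$ as in Lemma~\ref{lem:count}, we claim that
\begin{equation}\label{eq:master}
    e_K\le8\cdot4^{\exp(50(D+1)/\delta)}R^2K^{-1+23A\delta}\quad(K\ge1).
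\end{equation}
We may assume that $e_K>R^2/K$. Then $\log(e_0/e_K)\le\log K$, so Lemmas \ref{lem:count} and \ref{lem:drop} yield
\[
    W\le1+e^{50(D+1)/\delta}+16A\delta\log K.
\]
Summing \eqref{eq:fb} with $y=0$, and using $\norm{\gamma(s)}\le s$, we also get
\[
    Ke_K\le\sum_{k<K}\iprod{z^k-x^{k+1}}{\tfrac12(z^k+x^{k+1})}
    \le\int_0^{S_K}s\,ds\le2\cdot4^WR^2.
\]
As $16\log4<23$, this proves \eqref{eq:master}.

For (i), take $\delta=\min\{1,\eta/(23A)\}$. Let $P$ project onto the span of the finitely many left singular vectors of $I_H^h$ whose singular values exceed $\frac\delta{16}\norm{I_H^h}$.

For (ii), let $P$ project onto the range of $I_H^h$, and take $\delta=100(N+1)/\log\log K$. If $\delta>1$, the exponent in the claim is positive, and the claim follows from $e_K\le R^2$. Otherwise \eqref{eq:master} applies, with
\[
    4^{\exp(50(D+1)/\delta)}\le4^{\sqrt{\log K}}\le K^{2/\log\log K}.
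\]
It remains to observe that $2+2300A(N+1)\le5000AN$.
\end{proof}

\section{A worst-case problem}\label{sec:lower}

We now show that the iterated logarithm in Theorem~\ref{thm:main} is not an artefact of the proof. We construct a slowly expanding polygon, and then a convex function on which FBMG follows it.

\subsection{An expanding polygon}

In the next lemma, $u_j$ and $s_j$ will account for the fine and the coarse steps along the $j$th edge.

\begin{lemma}\label{lem:polygon}
For every $\beta\in(0,1]$ there is $C\ge1$ such that the following holds for all large integers $n$. There exist a Hilbert space $X$, a four-dimensional subspace $V$, numbers $\rho\in(1,2]$ and $\vartheta\in(0,3\beta]$, and vectors $p_j,q_j,u_j\in X$ and $s_j\in V$ with
\[
    q_j=p_j-u_j\quad\text{and}\quad p_{j+1}=q_j+s_j\quad(j\ge0),
\]
such that:
\begin{enumerate}[label=(\roman*)]
\item $\norm{p_0}\le C\log^3n$, $\ \rho-1\ge1/(C\log^3n)$, and $\norm{u_0}+\norm{s_0}\le C$.
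\item $\norm{u_j}=\rho^j\norm{u_0}$, $\ \norm{s_j}=\rho^j\norm{s_0}$, and $-\iprod{u_j}{s_j}=\norm{s_j}^2/\vartheta\ge\rho^{2j}$.
\item $\iprod{u_i}{p_{i+1}}\ge\rho^{2i}$ for all $i$, while $\iprod{u_i}{q_j}\le0$ and $\iprod{u_i}{p_{j+1}}\le0$ for $i<j<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $a:=4/\beta$, $b:=5a$, $M:=10n$, $\Lambda:=\log M$, and
\[
    \eta:=\frac1{5b^2\Lambda^2},\qquad
    \omega:=\frac\eta{2b^2\Lambda},\qquad
    \rho:=1+\omega.
\]
Let $X:=L^2([1/M,1];\C)\times\C\times\R\times\R$, and let $V$ consist of the last three factors. Let $U$ be the isometry that multiplies the four components by $e^{\ii(\eta+\nu)}$, $e^{\ii\eta}$, $-1$ and $1$, where $\nu\in[1/M,1]$ is the variable of the first factor. For integers $t\ge0$, define
\[
    w_t(\nu):=\frac{b\,e^{\ii(\eta+\nu)t}}{\sqrt{2\nu\sin((\eta+\nu)/2)}}
    \quad\text{and}\quad
    \Delta(t):=\int_{1/M}^1\frac{\sin((\eta+\nu)(t+\frac12))}\nu\,d\nu.
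\]
The formula for a difference of cosines gives
\begin{equation}\label{eq:w}
    \iprod{w_0-w_1}{w_{t+1}}=-b^2\Delta(t)
    \quad\text{and}\quad
    \norm{w_0-w_1}^2=2b^2\Delta(0).
\end{equation}
From $\lambda/2\le2\sin(\lambda/2)\le\lambda$ on $[0,2]$, we get $\omega\norm{w_t}^2\le1$ and $0\le\Delta(0)\le(1+\eta\Lambda)/2$.

We take
\[
    p_0:=\Bigl(w_0,\ \frac1\eta,\ \frac{(1+\beta)a}{1+\rho},\ \frac1\omega\Bigr)
    \quad\text{and}\quad
    u_0:=(w_0-\rho w_1,\ e^{\ii\eta},\ a,\ c_*),
\]
where $c_*$ is determined by
\begin{equation}\label{eq:offset}
    \frac{b^2}8=\iprod{u_0}{Up_0}
    =-b^2\Delta(0)-\omega\norm{w_1}^2+\frac1\eta-\frac{(1+\beta)a^2}{1+\rho}+\frac{c_*}\omega.
\end{equation}
Since $\omega/\eta\to0$ as $n\to\infty$, we have $|c_*|\le1$ for large $n$. Put
\[
    s_0:=\rho Up_0-p_0+u_0
    =\Bigl(0,\ \frac{\rho e^{\ii\eta}-1}\eta+e^{\ii\eta},\ -\beta a,\ 1+c_*\Bigr)\in V.
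\]
Define $p_j$, $u_j$ and $s_j$ by applying $(\rho U)^j$ to $p_0$, $u_0$ and $s_0$, and set $q_j:=p_j-u_j$.

The last three components of $s_0$ have moduli at most $3$, $4$ and $2$. Thus
\[
    \norm{s_0}^2\le29
    \quad\text{and}\quad
    -\iprod{u_0}{s_0}\ge\beta a^2-5\ge11/\beta.
\]
This gives (ii) with $\vartheta:=-\norm{s_0}^2/\iprod{u_0}{s_0}\le3\beta$. Property (i) follows from \eqref{eq:w} and $\omega^{-1}=10b^4\Lambda^3$.

It suffices to prove (iii) for $i=0$, where the first inequality follows from \eqref{eq:offset}. Let $1\le t<n$, and write $y:=t+\frac12$ and $\chi:=|e^{\ii\eta t}-1|$. The sine integral $\Si(y):=\int_0^y\nu^{-1}\sin\nu\,d\nu$ is at least $1.3$ for $y\ge3/2$. Indeed, it increases on $[0,\pi]$, we have $\Si(3/2)>1.31$, and its minimum on $[\pi,\infty)$ is $\Si(2\pi)>1.41$. Since $|\sin((\eta+\nu)y)-\sin(\nu y)|\le\chi+\eta/2$, it follows that
\[
    \Delta(t)-\Delta(0)
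    \ge\Si(y)-\frac yM-\Bigl(\chi+\frac\eta2\Bigr)\Lambda-\frac{1+\eta\Lambda}2
    \ge0.6-\chi\Lambda,
\]
where we used $y/M\le0.1$ and $\eta\Lambda\le0.1$. Estimating the components in turn, we obtain
\[
    \iprod{u_0}{Up_0-U^{t+1}p_0}
    \ge\bigl[b^2(0.6-\chi\Lambda)-2\bigr]+\frac{\chi^2}{2\eta}-2a^2
    \ge\frac{b^2}2-2-2a^2\ge\frac{b^2}4.
\]
The middle step is Young's inequality $b^2\chi\Lambda\le\chi^2/(2\eta)+b^2/10$. Together with \eqref{eq:offset}, this shows that $\iprod{u_0}{p_{t+1}}\le-\rho^tb^2/8$. Finally, the $V$-component of $u_0$ has norm at most $a+2$, and $a\ge4$. Hence
\[
    \iprod{u_0}{q_t}=\iprod{u_0}{p_{t+1}-s_t}\le\rho^t\bigl(6(a+2)-b^2/8\bigr)\le0.\qedhere
\]
\end{proof}

\subsection{The lower bound}

As usual in worst-case complexity, the problem may depend on the iteration count.

\begin{theorem}[Near-optimality]\label{thm:lower}
Let $\tau,\sigma>0$. There is $c>0$, depending only on $\sigma/\tau$, with the following property. For every large $k$, there exist a problem \eqref{eq:problem} and a run of Algorithm~\ref{alg:fbmg} with $\dim X_H=4$ that satisfy Assumptions \ref{ass:coarse}, \ref{ass:ls} and \ref{ass:fine} as well as \eqref{eq:sigma}, and for which
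\[
    J(z^k)-J(x^*)\ge\frac{R^2}\tau\,k^{-1+c/(\log\log k)^3}>0.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:polygon} with $\beta:=\min\{1,\sigma/(6\tau)\}$ and $n:=\lceil\log_Bk\rceil+1$, where $B:=\lceil8C^2\rceil$. Set
\[
    \lambda:=\rho^2/B\le1/(2C^2),\qquad
    \Gamma:=\iprod{u_0}{u_0-s_0}\in[1,C^2],\qquad
    f_i:=\Gamma\lambda^i/(1-\lambda).
\]
Then $f_{i+1}\le\lambda^i\le f_i$. We take $F:=0$ and
\[
    G:=\tau^{-1}\max\{0,\phi_0,\ldots,\phi_{n-1}\}
    \quad\text{for}\quad
    \phi_i(x):=f_{i+1}+B^{-i}\iprod{u_i}{x-p_{i+1}}.
\]

We first show that $\tau G=\phi_i$ on the triangle $T_i$ with vertices $p_i$, $q_i$ and $p_{i+1}$, for every $i<n$. It is enough to compare the affine pieces at the vertices. By Lemma~\ref{lem:polygon}(ii),
\begin{equation}\label{eq:vertices}
    \phi_i(p_i)=f_i\ge\phi_i(q_i)\ge f_{i+1}+\lambda^i
    \quad\text{and}\quad
    \phi_i(p_{i+1})=f_{i+1}>0.
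\end{equation}
In particular, consecutive pieces agree at their common vertex. Let $i<j<n$.
\begin{enumerate}[label=(\alph*)]
\item By Lemma~\ref{lem:polygon}(iii), $\phi_i\le f_{i+1}-\lambda^i\le0$ at every vertex of $T_j$ other than the common vertex $p_{i+1}$ in the case $j=i+1$. Hence $\phi_i\le\phi_j$ on $T_j$.
\item For $x\in\{p_i,q_i\}$, we have $\norm{x-p_j}\le C(j-i)\rho^j$. Therefore
\[
    \phi_j(x)=f_j+B^{-j}\iprod{u_j}{x-p_j}
    \le f_j+C^2(j-i)\lambda^j\le f_{i+1}+\lambda^i\le\phi_i(x).
\]
If $j>i+1$, the same estimate for $i+1$ gives $\phi_j(p_{i+1})\le\phi_{i+1}(p_{i+1})=\phi_i(p_{i+1})$. Hence $\phi_j\le\phi_i$ on $T_i$.
\end{enumerate}
This proves the claim, so $g_i:=u_i/(\tau B^i)$ is a subgradient of $G$ throughout $T_i$. Moreover, $\phi_i(0)\le f_{i+1}-\lambda^i\le0$ for all $i$, so $x^*=0$ is a minimiser with $J(x^*)=0$.

We next describe the run. Take $X_H=V$, let $I_H^h$ be the inclusion, and let $I_h^H$ be the orthogonal projection. Choose
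\[
    F_H=0,\qquad L_H=0,\qquad m=1,\qquad\tau_H=\tau\vartheta,\qquad\kappa=\tfrac12,\qquad\bar\theta=1.
\]
Then \eqref{eq:sigma} holds, because $2\tau\vartheta\le6\beta\tau\le\sigma$. We start at $x^0=p_0$. Stage $i=0,\ldots,n-1$ consists of $B^i$ iterations, each of which includes a correction. At a fine iterate $x^l$ of this stage, we use
\[
    \zeta^{l,0}:=0
    \quad\text{and}\quad
    G_H^l(\zeta):=G(x^l+\zeta)+\delta_{\R s_i}(\zeta).
\]
These satisfy the coherence condition.

We claim that in stage $i$ every fine step equals $-B^{-i}u_i$ and every correction equals $s:=B^{-i}s_i$. The points reached by such steps have the form $p_i-tu_i+t's_i$ with $0\le t'\le t\le1$. They therefore lie in $T_i$, and the last of them is $p_{i+1}$. As $g_i$ is a subgradient at all these points, the fine steps satisfy the optimality condition of $\prox_{\tau G}$. By Lemma~\ref{lem:polygon}(ii), $\iprod{g_i}{s}+\norm{s}^2/\tau_H=0$, so $s=\prox_{\tau_HG_H^l}(0)$. Finally, $G$ is continuous, and it is affine and decreasing along $[x^l,x^l+s]$. Thus $\theta_l=1$ satisfies \eqref{eq:armijo}, which completes the proof of the claim.

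The run takes at least $B^{n-1}\ge k$ iterations to reach $p_n$. Since $B^n\le B^2k$,
\[
    \tau J(z^k)\ge f_n\ge\frac{\rho^{2n}}{B^n}\ge\frac1{B^2k}\exp\Bigl(\frac n{C\log^3n}\Bigr).
\]
On the other hand, $R^2=\norm{p_0}^2+Af_0\le C^2(\log^6n+2A)$. As $n\sim\log k/\log B$, the result follows for any $c<1/(C\log B)$.
\end{proof}

The construction takes place in the span of $V$ and $p_0,\ldots,p_n$. A fine space of dimension $O(\log k)$ therefore suffices.

\section{Inertial multigrid}\label{sec:inertia}

The obstruction in Theorem~\ref{thm:lower} is the accumulated length of the corrections. With inertia, the same line search keeps this length finite. Set $v^0:=x^0$ and $t_k:=(k+2)/2$, and replace Line~\ref{line:fine} of Algorithm~\ref{alg:fbmg} by
\begin{equation}\label{eq:inertial}
\begin{aligned}
    y^k&:=(1-t_k^{-1})z^k+t_k^{-1}v^k,\\
    x^{k+1}&:=\prox_{\tau G}(y^k-\tau\nabla F(y^k)),\\
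    v^{k+1}&:=v^k+t_k(x^{k+1}-y^k).
\end{aligned}
\end{equation}
The energy estimate below follows that of monotone FISTA \cite{BT09}. The comparison of two minimisers comes from the recent proofs of iterate convergence for Nesterov's method \cite{JR25,BFN25}. We do not need $I_H^h$ to be compact here.

\begin{theorem}[Accelerated convergence]\label{thm:inertial}
Let Assumptions \ref{ass:coarse}, \ref{ass:ls} and \ref{ass:fine} hold. For any trigger condition, Algorithm~\ref{alg:fbmg} with the fine step \eqref{eq:inertial} satisfies
\[
    J(z^k)-J(x^*)\le\frac{2\norm{x^0-x^*}^2}{\tau(k+1)^2}\quad(k\ge1),
\]
and both $\{x^k\}$ and $\{z^k\}$ converge weakly to the same minimiser of $J$.
\end{theorem}

\begin{proof}
Write $s^k:=z^k-x^k$ and
\[
    \mathcal E_k(x^*):=\tau t_k(t_k-1)[J(z^k)-J(x^*)]+\tfrac12\norm{v^k-x^*}^2.
\]
We apply \eqref{eq:fb} with $z=y^k$ and $y=(1-t_k^{-1})z^k+t_k^{-1}x^*$, and multiply by $t_k^2$. Convexity and Lemma~\ref{lem:decrease} then give
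\[
    \tau t_k^2[J(z^{k+1})-J(x^*)]+\tfrac12\norm{v^{k+1}-x^*}^2+\tfrac\tau\sigma t_k^2\norm{s^{k+1}}^2\le\mathcal E_k(x^*).
\]
Since $t_{k+1}(t_{k+1}-1)\le t_k^2$, the energies decrease from $\mathcal E_0(x^*)=\frac12\norm{x^0-x^*}^2$. This proves the rate. It also shows that $\{v^k\}$ is bounded and that $\sum_kt_k^2\norm{s^{k+1}}^2<\infty$. In particular, $t_ks^{k+1}\to0$.

By \eqref{eq:inertial},
\begin{equation}\label{eq:average}
    z^{k+1}=(1-t_k^{-1})z^k+t_k^{-1}(v^{k+1}+t_ks^{k+1}).
\end{equation}
Thus $\{z^k\}$ is bounded, and by weak lower semicontinuity its weak cluster points minimise $J$. Let $\bar x$ and $\hat x$ be two of them. The difference $\mathcal E_k(\bar x)-\mathcal E_k(\hat x)$ converges, and hence so does $\iprod{v^k}{\bar x-\hat x}$. As $\sum_kt_k^{-1}=\infty$, it follows from \eqref{eq:average} that $\iprod{z^k}{\bar x-\hat x}$ converges. Its limit equals both $\iprod{\bar x}{\bar x-\hat x}$ and $\iprod{\hat x}{\bar x-\hat x}$, so $\bar x=\hat x$. Finally, $z^k-x^k\to0$.
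\end{proof}

\section{Total variation regularised imaging problems}\label{sec:tv}

We finish by comparing the scope of our results with that of \cite[Theorem 3.2]{GV25}.

\subsection{Primal and dual formulations}

The dual total variation problem of \cite{GV25} has a bounded feasible set, so the original theorem applies to it. For this problem, the improvement comes from Theorem~\ref{thm:inertial}. The coarse problems of \cite[Section 4]{GV25} can be used unchanged and on every iteration, while the rate improves to $O(1/k^2)$ and the dual iterates converge.

For primal problems, the sublevel sets need not be bounded. Consider volumetric deblurring,
\[
    \min_{y\in L^2(\Omega)}~J(y):=\tfrac12\norm{Ty-b}^2+\alpha\TV(y),
\]
where $\Omega\subset\R^3$ is a bounded domain and $T$ is an integral operator on $L^2(\Omega)$ with a bounded kernel. Suppose that a minimiser $y^*$ exists. Let $y_r$ equal $cr^{-2}$ on a ball of radius $r$ inside $\Omega$, and zero elsewhere. Then $\TV(y_r)=4\pi c$, whereas $\norm{Ty_r}\to0$ and $\norm{y_r}\to\infty$ as $r\to0$. Hence
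\[
    \limsup_{r\to0}J(y^*+y_r)\le J(y^*)+4\pi\alpha c.
\]
Since $c>0$ is arbitrary, every sublevel set above the minimum is unbounded. Thus \cite[Theorem 3.2]{GV25} does not apply from any non-optimal starting point. Theorem~\ref{thm:main} gives the rate $k^{-1+o(1)}$ for every finite coarse grid.

\subsection{Conclusions}

For a fixed ratio $\sigma/\tau$ and a coarse dimension bounded by a fixed $N\ge4$, Theorems \ref{thm:main} and \ref{thm:lower} show that the worst-case error of FBMG, in units of $R^2/\tau$, is $k^{-1+\eta_k}$ with
\[
    \frac{c}{(\log\log k)^3}\le\eta_k\le\frac{C}{\log\log k}
\]
for large $k$. We have not determined the exact power of $\log\log k$, and our constants are far too large to predict practical performance. The lower bound uses coarse functions that are coherent but specially designed, so particular coarse models may behave better. Like \cite[Theorem 3.2]{GV25}, our estimates limit the harm that coarse corrections can do; they do not quantify the speed-up seen in experiments.

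\end{document}
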